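\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\gen}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\indi}[1]{{\rm I}_{\{#1\}}}

\begin{document}
\title{Approaching the capacity of linear multi-hop CSMA networks\\ with fixed activation rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a line of $n$ nodes that relay packets under idealized CSMA with fixed activation rates. An active node blocks $\beta<n$ nodes on either side, and nodes with empty buffers stay silent. Van de Ven {\em et al.}\ found local rates, with a parameter $\alpha$, that give each node of the saturated line the throughput $\theta=\alpha/(1+(\beta+1)\alpha)$. On the basis of simulations they asserted that the relay network is then stable at every arrival rate below $\theta$, and delivers $\theta$ in overload. We prove this for $\beta=1$ and $n\ge4$ when $\alpha$ exceeds a threshold depending on $n$, and for all $n$ and $\beta$ when $\alpha\le1/(8\beta)$. For $\beta=1$ we also show that the stability threshold and the overload throughput tend to the optimum $1/2$ as $\alpha\to\infty$, uniformly in $n\ge4$. For arbitrary $n$, $\beta$ and $\alpha$ we obtain the asserted behavior from different fixed rates, which decrease sufficiently fast along the relays. Fixed rates can therefore come arbitrarily close to the capacity $1/(\beta+1)$ of every such line.
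\end{abstract}

\section{Introduction}

Random access can waste much of the capacity of a relay network. Suppose that packets cross a line of $n$ nodes, in which a transmission silences the $\beta$ nearest nodes on each side. A central scheduler can deliver $1/(\beta+1)$ packets per mean transmission time. Under CSMA with equal activation rates, packets pile up at a relay, and offering more traffic may reduce the amount delivered. Denteneer {\em et al.}~\cite{DeBoVeHi08} showed that for $n=3$ and $\beta=1$, with a saturated source and very high rates, the throughput is $3/10$ instead of $1/2$. The established remedies let the access rule respond to queue lengths or measured loads~\cite{TaEp92,JiWa10}. We ask whether fixed activation rates suffice.

Van de Ven, van Leeuwaarden, Denteneer and Janssen~\cite{VeLeDeJa10} proposed a candidate. Extending work of Kelly~\cite{Kelly85}, they proved that if all nodes always have packets, then the {\em fair rates}
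\begin{equation}\label{eqn:fair}
\nu_i=\alpha(1+\alpha)^{\gamma(i)-\gamma(1)}\qquad\text{give every node the throughput}\qquad\theta=\frac{\alpha}{1+(\beta+1)\alpha}.
\end{equation}
Here $\alpha>0$, and $\gamma(i)$ counts the neighbors of node $i$. They then simulated the relay network and asserted~\cite[Section~6]{VeLeDeJa10} that, with arrival rate $r$,
\begin{equation}\label{eqn:claim}
\text{the network is stable if and only if } r<\theta,\text{ and its end-to-end throughput is }\min\{r,\theta\}.
\end{equation}
This does not follow from~\eqref{eqn:fair}. A node that runs out of packets helps its neighbors and thereby hurts the nodes behind them, so the saturated network gives no bound. On general graphs, arrival rates below the saturated throughputs need not give stability~\cite{VeBoLePr10}.

Rigorous results on such relay lines are scarce. Aziz {\em et al.}~\cite{AzStTh09} proved for a related model that four hops are unstable under a greedy source, and that throttling the source to some positive rate restores stability. Shneer and van de Ven studied the cases $n=2\beta+1$~\cite{ShVe11} and $n=3$~\cite{ShVe15}, and Adan {\em et al.}~\cite{AdFoShWe15} list longer lines and external arrivals as open problems for the slotted protocol. Cecchi {\em et al.}~\cite{CeVeSh17} compare activation rates through the equilibria of a mean-field limit. Shneer and Stolyar give sufficient stability conditions for slotted single-hop lines~\cite{ShSt17} and symmetric multi-hop networks~\cite{ShSt18}. We know of no earlier proof that fixed rates approach the capacity of a relay line of arbitrary length when empty nodes stay silent.

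We prove three main results, all for the original stochastic model.
\begin{itemize}
\item For $\beta=1$ and $n\ge4$, the fair rates satisfy~\eqref{eqn:claim} as soon as $\alpha\ge\alpha_0(n)$ (Theorem~\ref{thm:exact}).
\item For $\beta=1$, the fair rates approach the capacity $1/2$ as $\alpha\to\infty$, uniformly in $n\ge4$ (Theorem~\ref{thm:uniform}). So one local rule is nearly optimal for all these lengths and all loads.
\item For all $\beta$, $n>\beta$ and $\alpha$, statement~\eqref{eqn:claim} holds if the source has rate $\alpha$ and relay $i$ has rate $\kappa^{n+1-i}$, with $\kappa\ge\kappa_0(n,\beta,\alpha)$ (Theorem~\ref{thm:general}).
\end{itemize}
We also prove~\eqref{eqn:claim} for the fair rates whenever $\alpha\le1/(8\beta)$ (Theorem~\ref{thm:light}). We do not settle~\eqref{eqn:claim} for the fair rates outside these ranges, and the thresholds in the three main results are not explicit.

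The proofs for the fair rates rest on a minimum principle: a backlogged node cannot have the lowest throughput in the network unless that throughput is high. For $\beta=1$ and large $\alpha$, activity alternates along the line, and defects in this pattern diffuse like the domain walls in Glauber's kinetic Ising chain~\cite{Glauber63}. This makes the throughput profile almost concave at a backlogged node. Most of the work goes into the sign of the remainder.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:bottlenecks} reduces~\eqref{eqn:claim} to the minimum principle. Sections~\ref{sec:fair}, \ref{sec:long} and~\ref{sec:general} contain the three main results, and Section~\ref{sec:conclusions} discusses what remains open. Two longer proofs are given in the appendices.

\section{Model description}\label{sec:model}

We use the non-saturated model of~\cite{VeLeDeJa10}, with $n\ge\beta+1$. Nodes $i$ and $k$ are neighbors if $1\le|i-k|\le\beta$. Node $1$ is the source and the other nodes are relays. Let $Q_i$ be the number of packets at node $i$, including any in transmission, and let $\omega_i$ equal $1$ if node $i$ is active and $0$ if it is idle. Put
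\[
U_i=\prod_{k:\,|k-i|\le\beta}(1-\omega_k),\qquad R_i=U_i\indi{Q_i>0},
\]
and call node $i$ {\em ready} if $R_i=1$. The Markov process $(Q,\omega)$, with generator $\gen$, has three kinds of transitions. Packets arrive at node $1$ at rate $r>0$. A ready node $i$ activates at rate $\nu_i$. An active node $i$ completes at rate $1$, whereupon it becomes idle and its packet joins node $i+1$, or leaves if $i=n$.

The network is {\em stable} if this irreducible process is positive recurrent. Let $D(t)$ count the packets that have left by time $t$. We say that the rates {\em sustain} $\vartheta$ if the network is stable for every $r<\vartheta$, and if for every $r$ and every initial state
\[
\liminf_{t\to\infty}D(t)/t\ge\min\{r,\vartheta\}\quad\text{almost surely}.
\]

It is convenient to allow $Q_i=\infty$, with $\infty\pm1=\infty$, and to call such a node {\em saturated}. The state space is then compact, and $\gen$ is a bounded operator on continuous functions. The set of saturated nodes never changes. A {\em regime} is a stationary distribution under which this set is deterministic, so every stationary distribution is a finite mixture of regimes. Regimes correspond to the ergodic induced chains of~\cite{FaMaMe95}. If all nodes are saturated, $\omega$ is reversible with stationary distribution $\pi(\omega)\propto\prod_i\nu_i^{\omega_i}$ on the feasible configurations. We call this the {\em saturated process}. For the fair rates, every node is active with probability $\theta$ under $\pi$~\cite[Theorem~2]{VeLeDeJa10}.

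Let $\mu$ be stationary. We write $\mu[g]$ for the mean of $g$, and $\mu[g;E]$ for its integral over an event $E$. Put $x_i=\mu[\omega_i]$ and $x_0=r$. Balancing activations against completions, and upward against downward jumps of $Q_i$, gives
\begin{align}
x_i&=\nu_i\mu[R_i],\label{eqn:ready}\\
\mu(Q_i=m,\ \omega_{i-1}=1)&=\mu(Q_i=m+1,\ \omega_i=1),\qquad m=0,1,\dots,\label{eqn:level}
\end{align}
where for $i=1$ the left side of~\eqref{eqn:level} is $r\mu(Q_1=m)$. In a regime we therefore have $x_i=x_{i-1}$ for every non-saturated node $i$. Throughout the paper $\nu_1=\alpha$, so~\eqref{eqn:ready} yields
\begin{equation}\label{eqn:source}
x_1\le\alpha\mu[U_1]=\alpha(1-x_1-\dots-x_{\beta+1}),
\end{equation}
with equality if node $1$ is saturated. When studying a regime we may assume $r\le1$: either $r=x_1$, or node $1$ is saturated and we may set $r=1$.

\begin{lemma}\label{lem:average}
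Start from finite queues. Almost surely, every sequence of times tending to infinity has a subsequence along which the time-average distribution of the state converges to a stationary distribution with
\begin{equation}\label{eqn:monotone}
r\ge x_1\ge\dots\ge x_n=\lim D(t)/t.
\end{equation}
Moreover, $\limsup D(t)/t\le\min\{r,\theta\}$, and the network is not stable if $r\ge\theta$.
\end{lemma}

\begin{proof}
For continuous $g$, the difference between $g$ at time $t$ and $\int_0^t\gen g$ is a martingale with bounded jumps that occur at bounded rate, so it is $o(t)$ almost surely. Using a countable dense set of functions $g$, we see that all limit points of the time averages are stationary. Likewise, node $i$ has sent $\int_0^t\omega_i+o(t)$ packets by time $t$. It cannot send more than it held or received, which gives~\eqref{eqn:monotone}. Together with~\eqref{eqn:source} this gives $x_n\le\theta$. In a stable network all $x_i$ equal $r$, and~\eqref{eqn:source} is strict because the empty state has positive probability. Hence $r<\theta$.
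\end{proof}

So to prove~\eqref{eqn:claim}, with the throughput as an almost sure limit, it suffices to show that the rates sustain $\theta$.

\section{Bottlenecks}\label{sec:bottlenecks}

Call node $j$ a {\em bottleneck} of a regime if it is saturated and $x_j=\min_{1\le k\le n}x_k$.

\begin{proposition}\label{pro:minimum}
If $x_j\ge\vartheta$ for every $r$, every regime and every bottleneck $j$, then the rates sustain $\vartheta$.
\end{proposition}

\begin{proof}
In a given regime, consider the leftmost node of minimal throughput. Either it is a bottleneck, or it is node $1$ and has throughput $r$. Hence all throughputs are at least $\min\{r,\vartheta\}$, and Lemma~\ref{lem:average} gives the bound on $D(t)$.

Now let $r<\vartheta$, and take a regime with a last saturated node $l$. Then $x_n=x_l\ge r$. Equality would make $l$ a bottleneck with throughput below $\vartheta$, so $x_n>r$. If the network were not stable, every regime would have a saturated node. Every stationary distribution would then have $x_n>r$, contradicting~\eqref{eqn:monotone}.
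\end{proof}

We first apply this to small activation rates, where a standard Dobrushin-type comparison is enough.

\begin{theorem}\label{thm:light}
For all $\beta\ge1$, $n\ge\beta+1$ and $\alpha\le1/(8\beta)$, the fair rates satisfy~\eqref{eqn:claim}.
\end{theorem}

\begin{proof}
All rates are at most $\bar\nu=\alpha(1+\alpha)^\beta<1/(7\beta)$. For the saturated process put $h_k(\omega)=\int_0^\infty({\rm E}_\omega\,\omega_k(t)-\theta)\,{\rm d}t$, and let $\nabla_ih_k$ be the change in $h_k$ when node $i$ is switched on. In any regime, $\mu[\gen h_k]=0$ reads
\begin{equation}\label{eqn:poisson}
\theta-x_k=\sum_i\nu_i\,\mu[U_i\nabla_ih_k;\,Q_i=0].
\end{equation}
Run two saturated processes with the same clocks, from configurations that differ only at $i$. The initial disagreement has mean duration at least $1/(1+\bar\nu)>7/8$. Every disagreement has mean duration at most $1$, and creates disagreements at each neighbor at rate at most $\bar\nu$. With $G$ the adjacency matrix, the later disagreements thus contribute at most $\sum_{m\ge1}((\bar\nu G)^m)_{ki}$ in absolute value to $\nabla_ih_k$. Summed over $i$, this is less than $2/5$.

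Let $y_i=\nu_i\mu[U_i;Q_i=0]$, and let $y=y_k$ be the largest of these numbers. If $y=0$, all throughputs equal $\theta$. If $y>0$, then~\eqref{eqn:poisson} gives $\theta-x_k\ge(\frac78-\frac25)y>\frac25y\ge\theta-x_j$ for every saturated $j$, so there is no bottleneck. Now apply Proposition~\ref{pro:minimum}.
\end{proof}

\section{Fair rates}\label{sec:fair}

In this section and the next, $\beta=1$, $n\ge4$, the rates are fair and $\alpha$ is large. The {\em end nodes} $1$ and $n$ have rate $\alpha$, and the {\em inner nodes} have rate $\nu=\alpha(1+\alpha)$. A {\em hole} is a pair $(m,m+1)$ of idle nodes. A state is {\em settled} if no node is ready. Fix a regime $\mu$ and a saturated node $j$. There are two configurations without holes, which we call {\em alternating}: $\omega^+$, in which $j$ is active, and $\omega^-$, in which it is idle.

We start with a balance equation for node $j$. Write $(a,b,c,d,e)=(\omega_{j-2},\dots,\omega_{j+2})$, with $\omega_k=\nu_k=0$ outside the line, and define
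\[
\phi_{ae}=\frac{\nu_j}{\nu_j+(1-a)\nu_{j-1}+(1-e)\nu_{j+1}},\qquad f=c+U_j\phi_{ae}.
\]
So $f$ credits a ready node $j$ with its chance of activating before its unblocked neighbors, if those have packets. Put
\[
P=\gen f-\lambda(a-c)-\rho(e-c)+K,
\]
with the following choices, and their mirror images for $j=n-1$ and $j=n$:
\[
\begin{array}{l|cccc}
&\lambda&\rho&K&s\\ \hline
3\le j\le n-2&1/2&1/2&2U_j&2/\nu\\
j=2&0&3/4&2U_j+c/(2+\alpha)&2/\nu+1/(2+\alpha)\\
j=1&0&2&3U_j&3/\alpha
\end{array}
\]
The last column is chosen so that $\mu[K]=sx_j$, by~\eqref{eqn:ready}.

We have $P=A+B$, where the contribution of the activations is
\begin{align*}
A=U_j\big\{&\phi_{ae}(1-a)\nu_{j-1}\indi{Q_{j-1}=0}+\phi_{ae}(1-e)\nu_{j+1}\indi{Q_{j+1}=0}\\
&+\nu_{j-2}R_{j-2}(\phi_{1e}-\phi_{0e})+\nu_{j+2}R_{j+2}(\phi_{a1}-\phi_{a0})\big\}\ge0.
\end{align*}
The remainder $B$ depends only on the local pattern, and is found by direct evaluation.
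\begin{itemize}
\item For $3\le j\le n-2$, with pattern $abcde$: $B=\frac13$ on $00100$, $01000$ and $00010$; $B=\frac43$ on $10000$ and $00001$; $B=2$ on $00000$; and $B=0$ otherwise.
\item For $j=2$, with pattern $bcde$: $B=0$ on $0101$ and $1010$. As $\alpha\to\infty$, $B\to\frac14$ on $0100$ and $1001$; $B\to\frac12$ on $0010$ and $1000$; $B\to\frac34$ on $0001$; and $B=2$ on $0000$.
\item For $j=1$, with pattern $cde$: $B=0$ on $101$; $B=\frac1{2+\alpha}$ on $010$ and $001$; $B=1+\frac1{2+\alpha}$ on $100$; and $B=3$ on $000$.
\end{itemize}
In particular $P\ge0$, whatever the other queues contain. Since $\mu[\gen f]=0$,
\[
\lambda(x_{j-2}-x_j)+\rho(x_{j+2}-x_j)+\mu[P]=sx_j,
\]
where terms with coefficient zero are omitted. Let $P^*(\omega)$ be the value of $P$ when no queue is empty. We obtain
\begin{equation}\label{eqn:key}
\pi[P^*]=s\theta,\qquad\text{and}\qquad\mu[P]\le sx_j\quad\text{if $j$ is a bottleneck}.
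\end{equation}
It remains to bound $\mu[P]$ from below. A crude bound disposes of small arrival rates.

\begin{lemma}\label{lem:crude}
There is an absolute constant $c_0>0$ such that, for $\chi=1$ and for $\chi=2^{-Q_l}$ with any node $l$,
\[
\mu[P\chi]\ge c_0s\,\mu[\chi;\,b+d\ge1].
\]
\end{lemma}

\begin{proof}
Let $3\le j\le n-2$. The event $F=\{a=b=c=0\}$ is entered from $\{b=1\}$ at rate $1$ and left at rate at most $3\nu$. So $\mu[\gen(\chi{\rm I}_F)]=0$ gives $(3\nu+1)\mu[\chi;F]\ge\frac12\mu[\chi;b=1]$, while $P\ge\frac13$ on $F$. The event $\{d=1\}$ is treated in the same way. For $j=2$, apply this argument to the pattern $0010$, which is entered from $1010$ at rate $1$ and left at rate $\alpha+1$. On the other patterns with $b+d\ge1$ we have $P\ge\frac15$. For $j=1$ we have $P\ge1/(2+\alpha)$ when $d=1$.
\end{proof}

Since $\mu(b+d\ge1)=1-x_j-x_j/\nu_j$, Lemma~\ref{lem:crude} and~\eqref{eqn:key} show that every bottleneck has throughput at least some absolute constant $r_0>0$. If node $1$ is not saturated, it follows that $r=x_1\ge r_0$. We may therefore assume that $r_0\le r\le1$ for the rest of Sections~\ref{sec:fair} and~\ref{sec:long}.

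Now fix $n$. For $z\in(0,1)$ we measure the presence of short queues by
\[
w=\sum_{k=1}^nz^{Q_k},\qquad\varepsilon=\mu[w].
\]
Until the end of this section, constants, including those implied by $\lesssim$ and $\gtrsim$, depend only on $n$ and $z$. The next two lemmas show that short queues add at least order $\alpha s\varepsilon$ to $\mu[P]$, and take away at most order $s\varepsilon$.

\begin{lemma}\label{lem:gain}
For every $z\in(0,1)$ and all sufficiently large $\alpha$, we have $\mu[Pw]\gtrsim\alpha s\varepsilon$.
\end{lemma}

Lemma~\ref{lem:gain} is proved in Appendix~\ref{app:gain}.

Start the saturated process from $\pi$. Let $p_\pm$ be the probability that the first alternating configuration it visits is $\omega^\pm$, and let $\pi_\pm$ be the law of the initial configuration given this event. Then $\pi=p_+\pi_++p_-\pi_-$. Each hole has probability $1-2\theta$ under $\pi$, and $\pi[\omega_j]=\theta$. Hence, as $\alpha\to\infty$,
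\begin{equation}\label{eqn:phases}
\pi(\omega^\pm)\to\tfrac12,\qquad p_\pm\to\tfrac12,\qquad\pi_\pm(\omega^\pm)\to1.
\end{equation}

\begin{lemma}\label{lem:loss}
There are $z\in(0,1)$ and $C$, depending only on $n$, with the following property. For large $\alpha$ there is a number $\delta=\delta(\mu)$ such that, for all functions $g(\omega)\ge0$,
\[
\mu[g\,(1-w)^+]\ge\pi[g]+\delta\,(\pi_-[g]-\pi_+[g])-C\varepsilon\,\pi[g].
\]
\end{lemma}

\begin{proof}
Let $J$ be the number of jumps that the saturated process needs to become alternating. One way to get there is to settle, and then repeatedly let the node just left of the leftmost hole complete and its right neighbor take over. Each such step moves the hole two places to the left or removes it. This route has bounded length and probability bounded below. So we can choose $z$ such that ${\rm E}_\sigma z^{-J}$ is bounded uniformly in $\alpha$ and in the initial configuration $\sigma$.

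We decompose $\mu$ according to the last visit to an alternating configuration. Consider a path $\omega^\pm=\sigma_0,\sigma_1,\dots,\sigma_l$, with $l\ge0$, in which only $\sigma_0$ is alternating. Let $q(\cdot,\cdot)$ denote the rates of the saturated process and $q(\cdot)$ its total rates. By reversibility, the weight of the path is
\begin{equation}\label{eqn:weight}
\prod_{i=1}^l\frac{q(\sigma_{i-1},\sigma_i)}{q(\sigma_i)}=\frac{\pi(\sigma_l)}{\pi(\omega^\pm)}\prod_{i=1}^l\frac{q(\sigma_i,\sigma_{i-1})}{q(\sigma_i)}.
\end{equation}
Suppose that the path starts with a queue vector $Q$ such that $z^{-l}w(Q)<1$. Then no queue empties along it. The stationary probability of being at its end is thus $\mu(Q,\omega^\pm)$ times~\eqref{eqn:weight}, and at that moment $w\le z^{-l}w(Q)$. Multiply by $g(\sigma_l)(1-z^{-l}w(Q))$ and sum over all $Q$ and all paths; the terms with $z^{-l}w(Q)\ge1$ only lower the sum. With $m_\pm=p_\pm\mu(\omega=\omega^\pm)/\pi(\omega^\pm)$ we get
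\[
\mu[g\,(1-w)^+]\ge m_+\pi_+[g]+m_-\pi_-[g]-O(\varepsilon)\,\pi[g].
\]

The same decomposition shows that $m_++m_-$ is at least the probability that no queue has been empty since the last alternating configuration. On the complementary event, either a queue is empty now, or the process has run as the saturated one, without becoming alternating, since the last time an empty queue received a packet. Such times occur at rate at most $\sum_k\mu(Q_k=0)\le\varepsilon$, and the saturated process becomes alternating in bounded mean time. Hence $m_++m_-\ge1-O(\varepsilon)$. Since $\pi_+\le3\pi$ by~\eqref{eqn:phases}, we can take $\delta=m_--p_-$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\beta=1$ and $n\ge4$. There is an $\alpha_0(n)$ such that for $\alpha\ge\alpha_0(n)$ the network with fair rates is stable if and only if $r<\alpha/(1+2\alpha)$, and for every $r$
\[
\lim_{t\to\infty}\frac{D(t)}{t}=\min\Big\{r,\frac{\alpha}{1+2\alpha}\Big\}\quad\text{almost surely}.
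\]
\end{theorem}

\begin{proof}
Let $j$ be a bottleneck, and take $z$ and $\delta$ from Lemma~\ref{lem:loss}. Applying that lemma to $g=\omega_j$ and to $g=1-\omega_j$, and using~\eqref{eqn:phases}, we find
\begin{equation}\label{eqn:delta}
\delta=(1+o(1))(\theta-x_j)+O(\varepsilon),
\end{equation}
where $o(1)$ refers to $\alpha\to\infty$ and does not depend on $\mu$. Since $w\le n$, and $w\ge1$ when a queue is empty, we have $P\ge P^*(1-w)^++Pw/n$. Lemmas~\ref{lem:gain} and~\ref{lem:loss} and~\eqref{eqn:key} now give, for some $c_1>0$,
\[
0\ge\mu[P]-sx_j\ge s(\theta-x_j)+\delta\,(\pi_-[P^*]-\pi_+[P^*])+(c_1\alpha-C)s\varepsilon.
\]
By~\eqref{eqn:key} and~\eqref{eqn:phases}, $\pi_+[P^*]+\pi_-[P^*]=s+o(s)$. Substituting this and~\eqref{eqn:delta} yields
\begin{equation}\label{eqn:final}
0\ge\big(2\pi_-[P^*]+o(s)\big)(\theta-x_j)+\big(c_1\alpha-O(1)\big)s\varepsilon.
\end{equation}

Finally, $\pi_-[P^*]\gtrsim s$. For $3\le j\le n-2$, switching off node $j+1$ in $\omega^-$ gives a configuration with $B=\frac13$ and $\pi_-$-probability of order $1/\nu$. For $j=2$ switch off node $1$ instead, and for $j=1$ use $\omega^-$ itself. So for large $\alpha$, \eqref{eqn:final} forces $x_j\ge\theta$. Proposition~\ref{pro:minimum} and Lemma~\ref{lem:average} complete the proof.
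\end{proof}

\section{Long networks}\label{sec:long}

The fair rates are attractive because a node need not know the length of the line, but the threshold in Theorem~\ref{thm:exact} depends on $n$. We now show that a single $\alpha$ brings all lines close to capacity. The proof is by compactness.

Consider a sequence of networks with $\alpha\to\infty$ and $n\to\infty$, each with a regime $\mu$ and a bottleneck $j$. We view each network from node $j$. Along a subsequence, $r$ converges, the distance from $j$ to each end is either constant or tends to infinity, and $\mu$ converges weakly on every finite window. The limit $\bar\mu$ lives on a line that is infinite in at least one direction. Let $\xi^\pm$ be the state of that line with configuration $\omega^\pm$ and all queues infinite, and put $u_\pm=\bar\mu(\xi^\pm)$. Call a state {\em dry} if the line is infinite to the left and all nodes sufficiently far to the left are empty.

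\begin{lemma}\label{lem:limit}
(i) Under $\bar\mu$, almost every state is dry or equal to $\xi^+$ or $\xi^-$.\\
(ii) Let $\sigma$ be a feasible configuration that agrees with $\omega^\pm$ outside three consecutive nodes, and put $W(\sigma)=\prod_i\nu_i^{\sigma_i-\omega^\pm_i}$. For every finite window $\Lambda$ and every $M$,
\[
\liminf\ \mu(\omega_i=\sigma_i\text{ and }Q_i\ge M\text{ for all }i\in\Lambda)\big/W(\sigma)\ \ge\ u_\pm.
\]
\end{lemma}

Lemma~\ref{lem:limit} is proved in Appendix~\ref{app:limit}.

\begin{theorem}\label{thm:uniform}
Let $\beta=1$. For every $\vartheta<1/2$ there is an $\alpha_1(\vartheta)$ such that the fair rates sustain $\vartheta$ for all $\alpha\ge\alpha_1(\vartheta)$ and all $n\ge4$.
\end{theorem}

\begin{proof}
If not, Proposition~\ref{pro:minimum} gives a sequence of bottlenecks with $x_j<\vartheta$ and $\alpha\to\infty$. The proof of Theorem~\ref{thm:exact} shows that $n\to\infty$. Pass to a limit $\bar\mu$ as above, and put $\bar x=\bar\mu[\omega_j]\le\vartheta$.

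We apply Lemma~\ref{lem:limit}(ii) to the following local patterns, completed by $\omega^-$ or $\omega^+$ elsewhere. Each pattern is followed by the limit of $WP^*/s$.
\[
\begin{array}{l|l|l}
&\text{completed by }\omega^-&\text{completed by }\omega^+\\ \hline
3\le j\le n-2&01000,\ 00010,\ 00100\ (1/6\text{ each})&00001,\ 10000\ (1/4\text{ each})\\
j=2&0010\ (1/2),\quad0100\ (1/4)&1001\ (1/4)\\
j=1&010\ (1/3),\quad100\ (1/3)&000\ (1/3)
\end{array}
\]
For instance, $00001$ has $W=1/(\nu\nu_{j-2})$ and $A=\nu_{j-2}/2$. In each row the first group sums to some $p>0$ and the second to $1-p$.

If the line is infinite to the left, take $\chi=2^{-Q_l}$ for a node $l<j$, and otherwise take $\chi=0$. Bound $\mu[P(1-\chi)]$ from below by the table, with $l\in\Lambda$ and $M\to\infty$, and bound $\mu[P\chi]$ by Lemma~\ref{lem:crude}. Then let $l$ recede to the left. Since $\mu[U_j]\to0$, we obtain from~\eqref{eqn:key} that
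\begin{equation}\label{eqn:long}
\bar x\ge(1-p)u_++pu_-+c_0\,\bar\mu(\text{dry},\ \omega_j=0).
\end{equation}
On the other hand, $\bar x=u_++\bar\mu(\text{dry},\ \omega_j=1)$ by Lemma~\ref{lem:limit}(i).

If the line is infinite to the left, the throughputs far to the left tend to $u_+$ or $u_-$, according to parity. Since $j$ is a bottleneck, $\bar x\le\min\{u_+,u_-\}$, and the last two relations show that the dry states have probability zero. So in all cases $u_++u_-=1$ and $\bar x=u_+$. Now~\eqref{eqn:long} gives $u_+\ge u_-$, so $\bar x\ge1/2$, a contradiction.
\end{proof}

\section{General blocking range}\label{sec:general}

For $\beta\ge2$ the completion of a node can open a contest among many others, and our proof that $P\ge0$ does not carry over. We recover a suitable inequality by letting upstream relays win these contests. The source keeps its rate from~\eqref{eqn:fair}.

\begin{theorem}\label{thm:general}
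Let $\beta\ge1$, $n\ge\beta+1$ and $\alpha>0$. There is a $\kappa_0(n,\beta,\alpha)$ such that for $\kappa\ge\kappa_0$ the rates
\[
\nu_1=\alpha,\qquad\nu_i=\kappa^{n+1-i},\quad i=2,\dots,n,
\]
satisfy~\eqref{eqn:claim}. Moreover, if the source is saturated, the process of relay queues and activities is positive recurrent, with throughput $\theta$.
\end{theorem}

\begin{proof}
We show that for large $\kappa$ and every $r$,
\begin{equation}\label{eqn:first}
\text{in every regime with a saturated relay, the first such relay $j$ has }x_j>x_{j-1}.
\end{equation}
This suffices. Take a stationary distribution that satisfies~\eqref{eqn:monotone}, and suppose that none of its component regimes saturates a relay before $j$. All components then have $x_j\ge x_{j-1}$, strictly if $j$ is saturated, so none saturates $j$. By induction, no relay is saturated. Two kinds of regime remain. In the first, all queues are finite, the throughput is $r$, and $r<\theta$ by Lemma~\ref{lem:average}. In the second, only node $1$ is saturated, and the throughput is $\theta$ by~\eqref{eqn:source}. Since $x_n\le r$, only the first occurs if $r<\theta$, and only the second if $r\ge\theta$. All assertions follow from Lemma~\ref{lem:average}.

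{\em The priority process.} Let $\Theta$ be the map that repeatedly activates the leftmost ready relay until no relay is ready. The priority process lives on the states without ready relays. Arrivals, completions and activations of node $1$ occur at their usual rates, and each is followed at once by $\Theta$. We allow $r=0$. Equation~\eqref{eqn:level} still holds, and we first prove~\eqref{eqn:first} for this process.

Let $F$ be the event that nodes $1,\dots,j-1$ are idle and relays $2,\dots,j-1$ are empty. It can be reached from every state of the regime, as follows. Never activate node $1$. If a node before $j$ is active, let it complete. Otherwise, the leftmost non-empty relay before $j$ is blocked by exactly one node; let that node complete, so that the relay activates. The relays before $j$ hold finitely many packets, so this ends in $F$. Hence $\mu(F)>0$.

In $F$, node $j$ is either active and reactivates on completion, or it is blocked by exactly one node and activates when that node completes. If $j\le\beta+1$, it then blocks the source and stays active forever, so $x_j=1$ and $x_{j-1}=0$. If $j>\beta+1$, put $k=j-\beta-1$. The same description of node $j$ applies whenever $k$ is active, because $k$ blocks all left neighbors of $j$. Therefore the drift of $\omega_j$ is at least $\omega_k+{\rm I}_F-\omega_j$, and
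\[
x_j\ge x_k+\mu(F)>x_k=x_{j-1}.
\]

{\em Finite rates.} Suppose that~\eqref{eqn:first} fails for a fixed $j$ along a sequence $\kappa\to\infty$. Pass to limits of $r\le1$ and of the offending regimes $\mu$. The limit $\bar\mu$ has $Q_j=\infty$ and $x_1=\dots=x_{j-1}\ge x_j$. By~\eqref{eqn:ready}, the $\mu$-probability that some relay is ready is at most $n/\kappa$. Activations of a relay other than the leftmost ready one occur at rate at most $\sum_{2\le i<k}\nu_k\mu[R_i]\le n^2/\kappa$. The equations $\mu[\gen(g\circ\Theta)]=0$, for continuous $g$, thus show that $\bar\mu$ is stationary for the priority process. By the induction in the first paragraph, no component of $\bar\mu$ saturates any of the relays $2,\dots,j$. This contradicts $Q_j=\infty$.
\end{proof}

Since $\theta\to1/(\beta+1)$ as $\alpha\to\infty$, every throughput below the capacity of the line is sustained by some fixed rates.

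\section{Conclusions and outlook}\label{sec:conclusions}

The loss of throughput in a CSMA relay line can be made arbitrarily small by the choice of fixed activation rates, without adaptation and without transmissions by empty nodes. For nearest-neighbor blocking the fair rates of~\cite{VeLeDeJa10} achieve this uniformly in $n\ge4$, and for each such $n$ and large $\alpha$ they deliver exactly the saturated throughput in overload.

Statement~\eqref{eqn:claim} for the fair rates remains open in general for $\beta=1$ with intermediate $\alpha$, and for $\beta\ge2$ with $\alpha>1/(8\beta)$. The rates of Theorem~\ref{thm:general} grow at least exponentially with $n$, and it would be useful to know whether rates bounded in $n$ suffice when $\beta\ge2$. Our arguments also give no bounds on delay.

\appendix

\section{Proof of Lemma~\ref{lem:gain}}\label{app:gain}

We show that a short queue produces a hole, that this hole can travel to node $j$, and that a second hole can be brought in from the right end at a cost $1/\alpha$.

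A {\em move} starts in a settled state. It consists of an arrival or a completion, after which ready nodes activate one at a time, inner nodes before end nodes, until the state is settled again. We name two moves at an active node $k$.
\begin{itemize}
\item In a {\em right shift}, $k$ completes and $k+1$ activates first. This is possible if $k+1$ is inner and $k+2$ is idle, since $k+1$ has just received a packet.
\item In a {\em left shift}, $k$ completes and $k-1$ activates first. This is possible if $k-1$ is inner and non-empty and $k-2$ is idle.
\end{itemize}
Every move occurs at rate $\gtrsim1$, and settled states are left at rate at most $n+1$. So if a bounded number of moves leads from $\xi$ to $\xi'$, then $\mu(\xi')\gtrsim\mu(\xi)$. If we append a completion and stop before any activation, we lose a factor $1/\nu$, or only $1/\alpha$ if no inner node is then ready. Along such routes $w$ changes by a bounded factor, and each $\xi'$ comes from boundedly many $\xi$. We may therefore sum these inequalities with weight $w$.

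Let $\cH$ be the set of settled states with a hole, and let $\cD\subseteq\cH$ consist of those with a hole inside $[j-2,j+2]$. For $j=1$ we add to $\cD$ the settled states with hole $(3,4)$. For $j=n$ we add those with hole $(n-3,n-2)$ and $Q_{n-2}>0$.

\medskip\noindent{\em Step 1: $\mu[Pw]\gtrsim\alpha s\,\mu[w;\cD]$.}
If $j\in\{1,2,n-1,n\}$, then $\alpha s\lesssim1$, and $B\ge\frac15$ in every settled state with a hole inside $[j-2,j+2]$. In the remaining states of $\cD$ the neighbor of the end node $j$ is active, and its completion gives $A\ge\nu/2$. The claim follows.

Now let $3\le j\le n-2$, so that $\alpha s\lesssim1/\alpha$. If $m\le n-2$ is active, we can make $m+2$ idle at a cost $1/\alpha$, without touching nodes up to $m+1$. We call this {\em clearing}. Suppose that $m+2$ is active, and let $m,m+2,\dots,k$ be the maximal run of active nodes. If $k\le n-2$, make right shifts at $k,k-2,\dots,m+2$. If $k=n-1$, let $k$ complete and let $n$ activate first, which has probability $\gtrsim1/\alpha$. If $k=n$, let $k$ complete, and proceed before it can reactivate, at a cost $1/\alpha$. In the last two cases, continue with right shifts at $k-2,\dots,m+2$.

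Seven patterns occur in $\cD$. On $00100$, $01000$ and $00010$ we have $B=\frac13$. The other four are treated as follows.
\begin{itemize}
\item From $00101$, clear with $m=j$ to reach $00100$.
\item From $01001$, let $j-1$ complete. If $j-2$ is now ready, then $A\ge\alpha/2$, at a cost $1/\nu$. Otherwise activate $j$ to reach $00101$.
\item From $10010$, if $j+2=n$, let $j+1$ complete; this gives $A\ge\alpha/2$ at a cost $1/\nu$. If $j+2<n$, first clear with $m=j+1$; the completion of $j+1$ then gives $A\ge\nu/2$ at a total cost $1/(\alpha\nu)$.
\item From $10100$, a right shift at $j$ leads to $10010$.
\end{itemize}
In each case the product of the cost and $P$ is $\gtrsim1/\alpha$.

\medskip\noindent{\em Step 2: $\mu[w;\cH]\lesssim\mu[w;\cD]$.}
Obtain $\cG$ from $\cH$ by removing the states whose rightmost hole is $(m-1,m)$ with $m\le j-2$ and $Q_m=0$. Every state in $\cG\setminus\cD$ leads to $\cD$ by at most $n$ moves. Indeed, if there are holes to the right of $j$, right shifts move the nearest one towards $j$, two places at a time. Otherwise the rightmost hole $(m-1,m)$ has $Q_m>0$. A left shift at $m+1$ moves it to $(m+1,m+2)$ and delivers a packet to $m+2$, so the step can be repeated. Hence $\mu[w;\cG]\lesssim\mu[w;\cD]$.

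It remains to prove that $\mu(Q_m=0)\lesssim\mu[w;\cD]$ for $2\le m\le j-2$, which we do by downward induction on $m$. With probability $\gtrsim1$, any state settles before the next arrival or completion. From a settled state with $Q_m=0$ we can activate $m-1$ and keep $Q_m=0$. To do so, let $i$ be the last non-empty node before $m$, after an arrival if there is none. If $i$ is idle, it is blocked by $i-1$, and we make a right shift there. Then we make right shifts at $i,\dots,m-2$. By~\eqref{eqn:level},
\[
\mu(Q_m=0)\lesssim\mu(Q_m=0,\ \omega_{m-1}=1)=\mu(Q_m=\omega_m=1)\lesssim\mu(Q_m=\omega_m=1,\ \text{settled}).
\]
Consider a state in the last event; it has $w\ge z$. If it has a hole to the right of $m$, then it lies in $\cG$ or has $Q_{m'}=0$ for some $m<m'\le j-2$. If not, then $m+2$ is active, and the completion of $m$ creates a rightmost hole $(m,m+1)$ with $Q_{m+1}>0$. The resulting settled state lies in $\cG$. This completes the induction.

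\medskip\noindent{\em Step 3: $\varepsilon\lesssim\mu[w;\cH]$.}
From $\mu[\gen(w\omega_i)]=0$ we get $\nu_i\mu[wR_i]\lesssim\varepsilon$. So the states that are not settled contribute $O(\varepsilon/\alpha)$ to $\varepsilon$.

Let $E_k$ be the event that $\omega$ is alternating with $k$ active, let $v_k=\mu[z^{Q_k};E_k]$, and let $q$ be the total rate of arrivals and completions on $E_k$. Observe the process each time it is settled again after such an event, and give each observation the weight $z^{Q_k}$. Observations in $E_k$ have total weight $qv_k$ per unit time, and those in $\cH$ have weight $O(\mu[w;\cH])$. An event in $E_k$ multiplies the weight by $1/z$ if it is a completion at $k$, by $z$ if it is an arrival and $k=1$, and by $1$ otherwise. With probability $1-O(1/\alpha)$ the state settles before the next event. It then lies in $E_k\cup\cH$, because an alternating configuration has at least two active nodes when $n\ge4$. Since $r\le1$,
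\[
\big(1-O(1/\alpha)\big)\big(q+(1-z)^2/z\big)v_k\le qv_k+O(\mu[w;\cH]),
\]
and so $v_k\lesssim\mu[w;\cH]$ for large $\alpha$.

It follows that $\mu[z^{Q_k}\omega_k]\lesssim\mu[w;\cH]+\varepsilon/\alpha$. In the alternating configuration with $k$ idle, either $k-1$ is active or $k=1$. By~\eqref{eqn:level} and $r\ge r_0$, the integral of $z^{Q_k}$ over that configuration is $\lesssim\mu[z^{Q_k}\omega_k]$. Summing over $k$ gives $\varepsilon\lesssim\mu[w;\cH]+\varepsilon/\alpha$, which proves Step~3. The three steps together prove the lemma.\qed

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

We construct the networks from Poisson clocks for arrivals, completions and activations. In a fixed window and time interval, with probability tending to one, the rings of the arrival and completion clocks are more than $\alpha^{-1/2}$ apart. Each ring makes at most three consecutive nodes ready, and these settle before the next ring, in uniformly random order with inner nodes first. So the dynamics converge locally to the process on settled states that makes the moves of Appendix~\ref{app:gain}. This process has bounded rates and finite range, so it is Feller and disturbances spread at finite speed~\cite[Chapter~I]{Liggett85}. By~\eqref{eqn:ready}, $\bar\mu$ is concentrated on settled states, and it is therefore stationary for this process.

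The event that the state is dry cannot be left, and neither can the events $\{Q_k=\infty\}$. Conditioning $\bar\mu$ on these events or their complements thus preserves stationarity, and hence~\eqref{eqn:level}. We shall use the following consequence of stationarity: if a local event is null, so is the set of states from which finitely many moves lead to it.

\begin{proof}[Proof of (i)]
We first show that $\bar\mu(\cD)=0$. Each route in Step~1 of Appendix~\ref{app:gain} can be realized by prescribing, during one time unit, the clocks in a window around the nodes it uses. Its cost is as stated there, with a constant that depends only on the size of the window. Now $\mu[P]\le s\to0$, and for $3\le j\le n-2$ even $\alpha\mu[P]\to0$. So the states from which such a route exists within a finite window form a null set. This proves $\bar\mu(\cD)=0$, unless $j\ge3$ and the line is infinite to the right.

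In that remaining case, clearing is possible whenever there is a further hole on the right. Since right shifts bring the nearest hole to $j$, we conclude that
\begin{equation}\label{eqn:onehole}
\text{almost surely there is at most one hole $(m,m+1)$ with $m\ge j-2$.}
\end{equation}

We claim that all queues to the right of $j$ are infinite. If not, condition on $k>j$ being the first finite one. Let $k$ transmit until it is idle, activate $k-1$ by a right shift at $k-2$ if necessary, and let $k-1$ complete and reactivate. This reaches $\{\omega_{k-1}=1,\ Q_k\ge1\}$. By~\eqref{eqn:level}, the event $\{\omega_k=1,\ 2\le Q_k<\infty\}$ then has positive probability. From there we can make $k-2$, $k$ and $k+2$ active together, using~\eqref{eqn:onehole}. If $k-2$ is idle, make a right shift at $k-3$. If $k+2$ is idle, make a right shift at $k$, a left shift at $k+1$ and a left shift at $k+3$. Now let $k$ transmit until it is empty. This leaves the holes $(k-1,k)$ and $(k,k+1)$, contradicting~\eqref{eqn:onehole}.

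A hole to the right of $j$ therefore jumps two places in each direction at rate $\frac12$. The probabilities $h_m$ of the holes $(m,m+1)$ satisfy $2h_m=h_{m-2}+h_{m+2}$ for $m\ge j+2$. They are summable by~\eqref{eqn:onehole}, so $h_m=0$ for all $m\ge j$. A left shift moves a hole $(j-1,j)$ into this range, and also a hole $(j-2,j-1)$ if $Q_{j-1}>0$. If instead $Q_{j-1}=0$, the completion of $j$ gives $A\ge\nu/3$ at a cost $1/\nu$, so this case is null as well. Hence $\bar\mu(\cD)=0$.

Now condition on the state not being dry, and repeat Step~2 of Appendix~\ref{app:gain} with null sets in place of bounds. Its routes are finite, because to the left of any node there is a non-empty node or the source. We conclude that there are no holes. An active node with a finite queue could be emptied, which would create a hole, so there is no such node. By~\eqref{eqn:level}, there is no idle node with a finite queue either.
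\end{proof}

\begin{proof}[Proof of (ii)]
Fix $\eta>0$. Let $I\supseteq\Lambda$ be a long finite interval that contains the end of the limiting line, if there is one. Its other endpoints, the {\em cut points}, are chosen to be active in $\omega^\pm$. Run the saturated process on $I$ alone, starting from $\sigma$. As $\alpha\to\infty$, it settles at once into a configuration with at most two holes. These perform symmetric random walks until they annihilate or leave through the end of the line. By recurrence we can choose a time $T$, then $I$, and then an integer $J$, such that for large $\alpha$ the following has probability at least $1-\eta$. The process is in $\omega^\pm$ at time $T$, and its path is {\em regular}: it has at most $J$ jumps, and no idle period of a cut point lasts longer than $1/\alpha$.

Regularity is preserved by time reversal. By reversibility, the process started from $\omega^\pm$ thus follows a regular path and is in $\sigma$ at time $T$ with probability at least $(1-\eta)W(\sigma)$.

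Start the actual network in the event $O$ that $\omega=\omega^\pm$ and all queues are very long on a window much larger than $I$. Use the same clocks on $I$, and condition on their producing such a regular path. The network follows this path on $I$, with queues at least $M$, unless an outer neighbor of a cut point activates. For that, the cut point and the node $l$ two places outside it must be idle simultaneously.

Until such an activation, the nodes from $l$ outwards evolve as if the outer neighbor were disabled, and that evolution is independent of the clocks on $I$. An alternating configuration with long queues is preserved by the limiting dynamics, and disturbances spread at finite speed. So we can choose $O$ such that, for large $\alpha$ and with probability at least $1-\eta$, each such node $l$ remains non-empty and unblocked throughout $[0,T]$ in the disabled system. It then follows a two-state chain with rates $\nu$ and $1$, started active. The probability that this chain is idle at some time in $J$ given intervals of length $1/\alpha$ tends to zero.

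By stationarity, the probability in (ii) is at least $(1-\eta)(1-\eta-o(1))\,W(\sigma)\,\mu(O)$. Since $\mu(O)\to\bar\mu(O)\ge u_\pm$ and $\eta$ is arbitrary, the claim follows.
\end{proof}

\end{document}
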